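# The Critical Path-Loss Exponent for One-Step-Look-Ahead Relay Placement on a Random Lattice Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the as-you-go deployment of wireless relays along a lattice path of geometric length, whose steps are independent and identically distributed over the positive coordinate directions. The objective is the expected sum of convex hop costs, plus a price $\lambda$ per relay. In the plane, Sinha et al. proved that the optimal placement set equals the one-step-look-ahead (OSLA) set, under a condition that requires a path-loss exponent $\eta\ge2$. We find how far this condition can be relaxed, in every dimension $k\ge2$. For the hop cost $r^\eta$ with $\eta>1$, the two sets agree for all $\lambda$ if and only if $\eta\ge\eta_c$. The critical exponent $\eta_c$ depends on the step probabilities and is always below 2. The sets agree for all large $\lambda$ if and only if $\eta$ exceeds a smaller, explicit exponent $\eta_\infty$. For the symmetric planar path, $\eta_c=2\log_2\frac{\sqrt{17}-1}{2}\approx1.286$ and $\eta_\infty=4-2\sqrt2\approx1.172$. Both sufficiency results extend to convex increasing functions of $r^\eta$. Finally, for the cost $r^\eta$, large $\lambda$, and mean path length at least $\lambda^{1/\eta}$, we show that the best distance threshold has relative loss $\Theta(\lambda^{-2/\eta})$. In the same regime, the relative loss of OSLA for $\eta<\eta_\infty$ is $\exp(-\Theta(\lambda^{1/\eta}))$.

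## I. Introduction

A multihop wireless network sometimes has to be laid out by a person who is walking through the site for the first time. A rescue team entering a building is one example, and a field worker following a forest trail is another. At each step the person must decide whether to leave a relay, without knowing where the path will turn or end.

A convenient rule compares placing a relay now with placing it one step later. Sinha et al. [1] showed that this OSLA rule is optimal on a random planar lattice path. Their theorem needs a sign condition on the mixed derivative of the hop cost, and for the power cost this excludes every path-loss exponent below 2. Such exponents arise when propagation is guided: values of 1.6 to 1.8 are reported for line-of-sight links inside buildings [12]. In this paper we determine the exponents for which the theorem remains true, and how much the rule loses when it does not.

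### A. Related Work

Early deployment systems, such as that of Souryal et al. [4], place a relay when the measured link quality crosses a threshold. Mondal et al. [3] gave a sequential decision formulation on a line. The work closest to ours is [1], whose journal version is [2]; our theorem numbers and conditions refer to [1]. Under four conditions on the hop cost, it proves that the optimal placement set is described by a boundary (Theorem 1 there) and equals the OSLA set (Theorem 3 there). It also observes numerically that a well chosen distance threshold is almost as good. Later work of Chattopadhyay et al. treats shadowing [5], learning [6] and multi-relay channel models [7], for deployment along a line.

The OSLA rule is optimal when its stopping set cannot be left. This is the classical monotone case [8], and Christensen and Irle [9] apply it to multidimensional problems of sum and product type. The reduction of a restart problem to a stopping problem is also standard [10]. Our Lemmas 1 and 2 are versions of these facts, and the summation identity behind them appears in [1, Appendix D]. The extremal calculation that identifies $\eta_\infty$ is the one underlying Wielandt's inequality [13].

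### B. Outline and Our Contributions

Section II gives the model, which is that of [1] in dimension $k\ge2$. Section III gives the stopping formulation. Our contributions are as follows.

- We prove that the optimal and OSLA sets coincide whenever the hop cost is a convex increasing function of $r^{\eta_c}$, where $\eta_c<2$, and that no smaller exponent has this property. We obtain $\eta_c$ in closed form for symmetric paths, and bound it for all others (Section IV).
- For costly relays we find the sharp exponent $\eta_\infty$ for all step probabilities. For the cost $r^\eta$ with $1<\eta<\eta_\infty$ and large $\lambda$, even the boundary structure fails (Section V).
- If the hop cost is a convex increasing function of $r^\eta$ for some $\eta>1$, we show that the normalized loss of OSLA is exponentially small in the shortest distance at which it places a relay (Section VI-A).
- For power costs and large $\lambda$ we prove the near-optimality of the distance threshold observed in [1]. On sufficiently long paths we obtain the exact order of its loss (Section VI-B).

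The longer proofs are collected in the appendices.

## II. System Model

### A. Random Path

The path starts at $S_0=0\in\mathbb Z_+^k$, with $k\ge2$. Its steps $S_{t+1}-S_t$ are independent, and each equals the unit vector $e_i$ with probability $q_i>0$. The path ends after $L\ge1$ steps, where $L$ is independent of the steps and $\mathbb P(L>t)=\rho^t$, with $\rho=1-p\in(0,1)$.

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell_1$ norm, and
$$\mu=(q_1,\dots,q_k),\qquad \hat\mu=\mu/|\mu|,\qquad q=\min_i q_i\le\tfrac12 .$$
The path is *symmetric* if every $q_i=1/k$. Note that $|S_t|$ increases with $t$, and that $t/\sqrt k\le|S_t|\le t$.

### B. Cost Definition

A hop of length $r$ costs $d(r)$, and we write $d(x)=d(|x|)$. Throughout we keep two conditions of [1]:

- **(C2)** $d$ is convex and increasing.
- **(C3)** $d(r+\delta)-d(r)\to\infty$ as $r\to\infty$, for each $\delta>0$.

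Condition (C1) of [1] is $d(0)>0$. Replacing $(d,\lambda)$ by $(d-d(0),\lambda+d(0))$ changes the cost of every policy by the same constant. We therefore normalize $d(0)=0$, so that $\lambda>0$ includes the fixed cost of a hop. After scaling, the power cost $P_m+\gamma r^\eta$ of [1] becomes $r^\eta$.

Call $d$ **$\eta$-convex** if $d(r)=\varphi(r^\eta)$ with $\varphi$ convex and increasing. For smooth costs this says $rd''\ge(\eta-1)d'$. The requirement weakens as $\eta$ decreases, and $\eta=1$ gives (C2).

The remaining condition of [1], (C4), includes positivity of
$$\frac{\partial^2d}{\partial x_1\partial x_2}=\frac{x_1x_2}{r^2}\Big(d''(r)-\frac{d'(r)}r\Big).$$
Even when read as a weak inequality, this forces 2-convexity. We do not assume (C4).

The expected one-step increase of the hop cost is
$$\Delta(x)=\sum_jq_j\,d(x+e_j)-d(x).$$
Some coordinate of $x\in\mathbb Z_+^k$ is at least $|x|/\sqrt k$, and a step in that coordinate increases $|x|$ by at least $k^{-1/2}$. With $d'$ the right derivative, this gives
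$$q\,k^{-1/2}\,d'(|x|)\le\Delta(x)\le d'(|x|+1).\tag{1}$$
In particular, $\Delta(x)\to\infty$ as $|x|\to\infty$.

### C. Deployment Policies and Problem Formulation

At each point where the path has not ended, a policy decides from the history whether to place a relay. The source is placed at $S_L$. If $N$ relays are used and the hop lengths are $r_0,\dots,r_N$, the optimal cost is
$$J=\inf_\pi\ \mathbb E_\pi\Big[\sum_{n=0}^N d(r_n)+\lambda N\Big].$$
It is finite, as is seen by placing a relay at every step.

## III. Optimal Stopping Formulation

### A. The Placement Sets $\mathcal P_\lambda$ and $\overline{\mathcal P}_\lambda$

The state is the displacement $x\in\mathbb Z_+^k$ from the last node. The optimal placement set $\mathcal P_\lambda$ consists of the states where placing is at least as good as not placing. The OSLA set of [1] is
$$\overline{\mathcal P}_\lambda=\{x\in\mathbb Z_+^k:\Delta(x)\ge c^*\},\qquad c^*=p(\lambda+J).$$
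A set is an *up-set* if, along with $x$, it contains every $x+e_i$. This is the boundary structure of [1, Theorem 1].

Taking the infimum over stopping times $\tau\ge1$ of the walk, define
$$V_c(x)=\inf_{\tau\ge1}\mathbb E\sum_{t=0}^{\tau-1}\rho^t\big(\Delta(x+S_t)-c\big).$$

**Lemma 1.** *We have $\mathcal P_\lambda=\{x:V_{c^*}(x)\ge0\}$, and $c^*$ is the unique solution of $V_c(0)=-\lambda$.*

*Proof:* See Appendix A. ∎

Taking $\tau=1$ gives $V_c(x)\le\Delta(x)-c$, so $\mathcal P_\lambda\subseteq\overline{\mathcal P}_\lambda$. If $\overline{\mathcal P}_\lambda$ is an up-set, then every summand is nonnegative for $x\in\overline{\mathcal P}_\lambda$, and the two sets are equal.

We record two further bounds. Taking a second step exactly when the first step is $e_i$ gives
$$V_c(x)\le\Delta(x)-c+\rho q_i\big(\Delta(x+e_i)-c\big).\tag{2}$$
Keeping only the negative summands of $V_{c^*}(0)$ gives
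$$\lambda\le\sum_{t\ge0}\mathbb E\big(c^*-\Delta(S_t)\big)^+.\tag{3}$$
By (1), the right side of (3) is finite for every value of $c^*$. Hence $c^*\to\infty$ as $\lambda\to\infty$, uniformly in $p$.

### B. The Loss of a Placement Rule

For a bounded stopping time $\tau\ge1$, let $J_\tau$ be the cost of applying $\tau$ afresh after each placement. Define
$$D(\tau)=\mathbb E\sum_{t<\tau}\rho^t,\qquad G(\tau)=\lambda+\mathbb E\sum_{t<\tau}\rho^t(\Delta(S_t)-c^*),$$
$$\mathcal M(\tau)=\mathbb E\sum_{1\le t<\tau}\rho^t(\Delta(S_t)-c^*)^++\mathbb E\sum_{t\ge\tau}\rho^t(c^*-\Delta(S_t))^+ .$$

**Lemma 2.** *With the infimum taken over all stopping times $\sigma\ge1$,*
$$pD(\tau)(J_\tau-J)=G(\tau)=\mathcal M(\tau)-\inf_\sigma\mathcal M(\sigma).$$
*Also, $pD(\tau)J_\tau\ge\mathbb E\,d(S_{\tau\wedge L})$.*

*Proof:* See Appendix A. ∎

## IV. The Critical Exponent

### A. Descents

Call a pair $(x,i)$ a *descent* if $\Delta(x+e_i)<\Delta(x)$. Descents depend only on $d$ and $\mu$.

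**Lemma 3.** *Fix $p$. Then $\mathcal P_\lambda=\overline{\mathcal P}_\lambda$ for all $\lambda>0$ if and only if there is no descent. If there are infinitely many descents, the two sets differ for an unbounded set of $\lambda$.*

*Proof:* Without descents, $\overline{\mathcal P}_\lambda$ is an up-set, so the sets agree.

Let $(x,i)$ be a descent and put $c=\Delta(x)$. By (2), $V_c(x)<0$. If also $V_c(0)<0$, then the price $\lambda=-V_c(0)$ has $c^*=c$ by Lemma 1, and $x\in\overline{\mathcal P}_\lambda\setminus\mathcal P_\lambda$.

Choose a descent with $|x|_1$ minimal, and a lattice path from $0$ through $x$ to $x+e_i$. Along this path $\Delta\le c$, with strict inequality at its end. Stopping at the first point off the path shows that $V_c(0)<0$.

If there are infinitely many descents, then $-V_c(0)\ge\Delta(x)-\Delta(0)$ is unbounded along them, by (1). ∎

The next lemma reduces general costs to power costs.

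**Lemma 4.** *If $d$ is $\eta$-convex, every descent of $d$ is a descent of $r^\eta$.*

*Proof:* Write $d=\varphi\circ f$ with $f(x)=|x|^\eta$. Let $\kappa\ge0$ be the chord slope of $\varphi$ on $[f(x),f(x+e_i)]$. Both endpoints increase when $x$ is replaced by $x+e_j$, so the chord slope does not decrease. Therefore
$$\begin{aligned}\Delta(x+e_i)-\Delta(x)&=\sum_jq_j\big[d(x+e_j+e_i)-d(x+e_j)\big]-\big[d(x+e_i)-d(x)\big]\\&\ge\kappa\big(\Delta_f(x+e_i)-\Delta_f(x)\big),\end{aligned}$$
where $\Delta_f$ is the function $\Delta$ for the cost $f$. ∎

Define
$$\eta_\infty=\frac{2|\mu|}{|\mu|+q}\in(1,2),$$
and let $\eta_0\in(1,2)$ be the solution of
$$q\,2^{\eta}+(1-q)\,2^{\eta/2}=2.\tag{4}$$

**Lemma 5.** *Let $d(r)=r^\eta$ with $1<\eta<2$.*

1. *If $\eta>\eta_\infty$, then $\varepsilon=q\eta/(2-\eta)-|\mu|$ is positive, and no descent has $|x|\ge\max\{1,4/\varepsilon\}$.*
2. *If $\eta=\eta_\infty$, there are infinitely many descents.*
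3. *If $\eta<\eta_0$, there is a descent at the origin.*
4. *If $\eta=2/(1+q)$, there is no descent.*
5. *If the path is symmetric and $\eta=\eta_0$, there is no descent.*

*Proof Outline:* The argument of [1] needs each increment $d(x+e_j)-d(x)$ to be monotone, which is false for $\eta<2$. We work with their average instead, in which the gain in one direction can pay for the loss in the others. Jensen's inequality reduces this balance to a polynomial inequality. Appendix B gives the full proof. ∎

### B. Optimality of the OSLA Rule

We can now state our main theorem.

**Theorem 1.** *For every $k\ge2$ and every $\mu$ there is an exponent $\eta_c$, satisfying*
$$\eta_\infty<\eta_c,\qquad\eta_0\le\eta_c\le\frac2{1+q}<2,$$
*such that the following hold for each $p\in(0,1)$.*

1. *If $d$ is $\eta_c$-convex, then $\mathcal P_\lambda=\overline{\mathcal P}_\lambda$ for all $\lambda>0$. This set is an up-set with finite complement.*
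2. *If $d(r)=r^\eta$ with $1<\eta<\eta_c$, then $\mathcal P_\lambda\ne\overline{\mathcal P}_\lambda$ for some $\lambda>0$.*
3. *For the symmetric path,*
$$\eta_c=2\log_2\frac{\sqrt{k^2+6k+1}-k+1}{2}.$$

*Proof:* Let $I$ be the set of $\eta>1$ for which $r^\eta$ has no descent. It is closed in $(1,\infty)$ by continuity, and it is closed upwards by Lemma 4. By Lemma 5 it contains $2/(1+q)$, and it contains neither $\eta_\infty$ nor any $\eta<\eta_0$. Thus $I=[\eta_c,\infty)$, with the stated bounds.

Parts 1 and 2 now follow from Lemmas 3 and 4 and from (1). For the symmetric path, Lemma 5(5) gives $\eta_c=\eta_0$, and (4) is a quadratic equation in $2^{\eta/2}$. ∎

*Remark 1:* Every cost admitted in [1] is 2-convex, so part 1 strictly extends Theorems 1 and 3 of [1]. We have no closed form for $\eta_c$ on asymmetric paths. However, for a given $\eta\in(\eta_\infty,2)$, Lemma 5(1) reduces the question whether $\eta\ge\eta_c$ to finitely many explicit inequalities.

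*Remark 2:* As in [1], the sets are compared on all of $\mathbb Z_+^k$. For symmetric paths, the descent that gives $\eta_c\ge\eta_0$ is at the origin, where the OSLA test would call for a useless relay. Exempting the origin gains little in the symmetric planar case. For $\eta=1.25$ we have $\Delta(1,2)\approx1.208$, $\Delta(1,3)\approx1.205$ and $\Delta(0)=1$. By the proof of Lemma 3, the sets then differ at $(1,2)$ for some $\lambda$.

*Remark 3:* The fixed point iteration of [1], an instance of Dinkelbach's method [11], remains valid under part 1. The rule $\tau=\min\{t\ge1:\Delta(S_t)\ge c\}$ attains $V_c(0)$. Start from $c=\lambda+d(1)\ge c^*$, and replace $c$ by $p(\lambda+J_\tau)$. If $c>c^*$, then $V_c(0)<-\lambda$, so the new value lies in $[c^*,c)$. Only finitely many rules occur, so the iteration reaches $c^*$.

## V. Costly Relays

When $\lambda$ is large, relays are far apart and descents near the origin no longer matter. The transition then moves down to $\eta_\infty$.

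**Theorem 2.**

1. *Let $d$ be $\eta$-convex for some $\eta>\eta_\infty$. There is $\lambda_0=\lambda_0(d,\mu)$ such that, for all $\lambda\ge\lambda_0$ and all $p$, we have $\mathcal P_\lambda=\overline{\mathcal P}_\lambda$, and this set is an up-set.*
2. *Let $d(r)=r^{\eta_\infty}$. For each $p$, we have $\mathcal P_\lambda\ne\overline{\mathcal P}_\lambda$ for an unbounded set of $\lambda$.*
3. *Let $d(r)=r^\eta$ with $1<\eta<\eta_\infty$, and let $p_0<1$. For all sufficiently large $\lambda$ and all $p\le p_0$, the set $\mathcal P_\lambda$ is not an up-set, it differs from $\overline{\mathcal P}_\lambda$, and the OSLA policy costs strictly more than $J$.*

*Proof:* In part 1 we may assume $\eta<2$. By Lemmas 4 and 5(1) there are finitely many descents. By (3), for large $\lambda$ they all lie outside $\overline{\mathcal P}_\lambda$, which is therefore an up-set. Part 2 follows from Lemmas 3 and 5(2). Part 3 is proved in Appendix D. ∎

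The table evaluates the formulas of Theorems 1 and 2.

| Step probabilities | $\eta_\infty$ | $\eta_c$ |
|---|---|---|
| $(0.5,0.5)$ | 1.172 | 1.286 |
| $(0.6,0.4)$ | 1.286 | between 1.371 and 1.429 |
| $(0.7,0.3)$ | 1.435 | between 1.473 and 1.539 |
| $(0.9,0.1)$ | 1.801 | between 1.801 and 1.819 |
| $(1/3,1/3,1/3)$ | 1.268 | 1.437 |

## VI. Performance of Simple Placement Rules

From here on, $a$ and $C$ denote positive constants that depend only on $\eta$ and $\mu$. They may change from line to line.

### A. The OSLA Policy at an Arbitrary Exponent

Let $\bar\tau=\min\{t\ge1:S_t\in\overline{\mathcal P}_\lambda\}$ and $R_0=\min\{|x|:x\in\overline{\mathcal P}_\lambda\}$.

**Theorem 3.** *If $d$ is $\eta$-convex for some $\eta>1$, then for all $p$ and $\lambda$,*
$$J_{\bar\tau}-J\le Ce^{-aR_0}(\lambda+J).$$

*Proof Outline:* Far from the origin there are no descents near the mean direction of the path. The OSLA policy can therefore lose only on a large deviation event. See Appendix E. ∎

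### B. Comparison with the Distance Based Heuristic

The heuristic with radius $r$ uses $\tau_r=\min\{t\ge1:|S_t|\ge r\}$. For the cost $r^\eta$, define the *nominal hop length* $R$ by
$$c^*=\eta|\mu|R^{\eta-1}.\tag{5}$$
Write $\ell(\tau)=(J_\tau-J)/J$ for the relative loss of a rule.

**Theorem 4.** *Let $d(r)=r^\eta$ with $\eta>1$. The following hold for all $\lambda\ge\lambda_1(\eta,\mu)$.*

1. *For every $p$,*
$$\ell(\tau_R)\le C\lambda^{-2/\eta},\qquad\ell(\bar\tau)\le\exp(-a\lambda^{1/\eta}).$$
2. *If $p\le\lambda^{-1/\eta}$, then $\ell(\tau_r)\ge a\lambda^{-2/\eta}$ for every radius $r$. If in addition $\eta<\eta_\infty$, then $\ell(\bar\tau)\ge\exp(-C\lambda^{1/\eta})$.*

*Proof Outline:* Over one hop the path strays about $\sqrt R$ from its mean direction. On that scale, the sphere of radius $R$ and the OSLA boundary are a bounded number of steps apart. Each such step loses about $R^{\eta-2}$, against a hop cost of about $R^\eta$. See Appendix F. ∎

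## VII. Conclusion

The OSLA characterization of [1] extends to every dimension and to all $\eta_c$-convex costs, where $\eta_c<2$ cannot be lowered. For costly relays, the sharp exponent is $\eta_\infty$. For power costs with $1<\eta<\eta_\infty$ and large $\lambda$, the optimal set loses its boundary structure, but the loss of the OSLA policy is exponentially small in $\lambda^{1/\eta}$. For power costs, costly relays and long paths, the best distance threshold has relative loss of order $\lambda^{-2/\eta}$.

## Appendix A: Proof of Lemmas in Section III

Let $\tau\ge1$ be a stopping time of the walk, possibly infinite. Since $L$ is independent of the walk, $\mathbb P(L\le\tau)=pD(\tau)$. Telescoping the nonnegative increments of $d$ gives, for any constant $h$,
$$\mathbb E\,d(x+S_{\tau\wedge L})+h\,\mathbb P(L>\tau)=d(x)+h+\mathbb E\sum_{t<\tau}\rho^t\big(\Delta(x+S_t)-ph\big).\tag{6}$$

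*Proof of Lemma 1:* Placing at $x$ has cost-to-go $d(x)+\lambda+J$. If we do not place, the next placement is planned at a stopping time $\tau\ge1$, after which the problem restarts. Randomizing $\tau$ does not lower an infimum. So the cost-to-go of not placing is the infimum of the left side of (6) with $h=\lambda+J$, namely $d(x)+\lambda+J+V_{c^*}(x)$. This identifies $\mathcal P_\lambda$.

At $x=0$, placing costs $\lambda+J>J$. Hence not placing costs $J$, which gives $V_{c^*}(0)=-\lambda$. The solution is unique because $D(\tau)\ge1$ makes $V_c(0)$ strictly decreasing in $c$. ∎

*Proof of Lemma 2:* The cost $J_\tau$ is finite and satisfies the renewal equation
$$J_\tau=\mathbb E\,d(S_{\tau\wedge L})+\mathbb P(L>\tau)(\lambda+J_\tau).$$
This gives the last assertion. With (6) at $h=\lambda+J_\tau$, it also gives $pD(\tau)(J_\tau-J)=G(\tau)$. Finally,
$$G(\sigma)-\mathcal M(\sigma)=\lambda+\Delta(0)-c^*-\sum_{t\ge1}\rho^t\,\mathbb E(c^*-\Delta(S_t))^+$$
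does not depend on $\sigma$, and $\inf_\sigma G(\sigma)=0$ by Lemma 1. ∎

## Appendix B: Proof of Lemma 5

### A. A Sufficient Inequality

Put $\beta=1-\eta/2\in(0,\frac12)$ and fix $i$. For $X\in\mathbb R_+^k$ with $Y=X_i>0$, write
$$u=\frac1Y,\qquad s=|X|^2=Y^2+z^2\ \ (z\ge0),\qquad m=\sum_{j\ne i}q_jX_j,\qquad A_j=1+\frac{2X_j+1}s .$$
The function $\Delta$ is continuously differentiable on $\mathbb R^k$, and
$$\partial_i\Delta(X)=\eta Ys^{-\beta}(\Phi-1),\qquad\Phi=q_i(1+u)A_i^{-\beta}+\sum_{j\ne i}q_jA_j^{-\beta}.\tag{7}$$
Thus $(x,i)$ is not a descent if $\Phi\ge1$ on the segment from $x$ to $x+e_i$. On such a segment $z$ is constant, and either $z=0$ or $z\ge1$.

The weights of the terms $A_j^{-\beta}$ in (7) sum to $W=1+q_iu$. The corresponding weighted sum of the $A_j-1$ is $H/s$, where
$$H=1+2q_i+q_iu+2\mu\cdot X=1+2q_i+q_iu+2q_iY+2m .$$
Jensen's inequality gives $\Phi\ge W(1+H/(sW))^{-\beta}$. Hence $\Phi\ge1$ whenever $s(W^{1+1/\beta}-W)\ge H$.

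Since $1+1/\beta>3$, the cubic Taylor polynomial of $W^{1+1/\beta}$ in $q_iu$ is a lower bound for it. It therefore suffices that
$$(N_1u+N_2u^2+N_3u^3)(Y^2+z^2)\ge H,\tag{8}$$
where
$$N_1=\frac{q_i}{\beta},\qquad N_2=\frac{N_1(N_1+q_i)}2,\qquad N_3=\frac{N_1(N_1^2-q_i^2)}6 .$$

### B. Proof of Part 1

The largest eigenvalue of $e_i\mu^{T}+\mu e_i^{T}$ is $q_i+|\mu|$, with eigenvector $w=\hat\mu+e_i$. Thus
$$2X_i\,\mu\cdot X\le(q_i+|\mu|)|X|^2,\quad\text{with equality at }X=w.\tag{9}$$
Also, $N_1-q_i-|\mu|=q_i\eta/(2-\eta)-|\mu|\ge\varepsilon$, and $\varepsilon>0$ is equivalent to $\eta>\eta_\infty$.

Drop $N_2$ and $N_3$ from (8), multiply by $Y$, and apply (9). It then suffices that $\varepsilon|X|^2\ge3|X|+1$. This holds when $|X|\ge\max\{1,4/\varepsilon\}$. ∎

### C. Proof of Part 2

Choose $i$ with $q_i=q$ and put $\gamma=q/|\mu|$. Then $\beta=q/(q+|\mu|)=\gamma/(1+\gamma)$. Let $X=r\omega$, with $|\omega|=1$, tend to infinity at a bounded distance from the ray through $w$. Expanding $A_j=1+2\omega_j/r+r^{-2}$ in (7) gives
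$$\Phi-1=\frac{q-2\beta\,\omega_i\,\mu\cdot\omega}{r\omega_i}+\frac\beta{r^2}\Big[2(1+\beta)\sum_jq_j\omega_j^2-1-2q\Big]+O(r^{-3}).$$

By (9), the first numerator attains its minimum over the unit sphere, namely zero, at $w/|w|$. Since $\omega=w/|w|+O(1/r)$, the first term is $O(r^{-3})$.

At $\omega=w/|w|$, using $\sum_jq_j^3\le(1-q)|\mu|^2$, we have
$$2(1+\beta)\sum_jq_j\omega_j^2=\frac{1+2\gamma}{(1+\gamma)^2}\Big[\frac{\sum_jq_j^3}{|\mu|^2}+q+2q\gamma\Big]\le\frac{(1+2\gamma)(1+2q\gamma)}{(1+\gamma)^2}<1+2q .$$
So $\Phi<1$ for large $r$. Hence $(\lfloor tw\rfloor,i)$ is a descent for all large $t$, where the floor is taken coordinatewise. ∎

### D. The Axis, and Proof of Part 3

We have
$$\Delta(e_i)-\Delta(0)=q_i2^\eta+(1-q_i)2^{\eta/2}-2.\tag{10}$$
Taking $q_i=q$ proves part 3.

For parts 4 and 5 we may assume $q_i=q$. Indeed, $A_i\le(1+u)^2$ gives $(1+u)A_i^{-\beta}\ge1\ge A_j^{-\beta}$, so moving probability from $i$ to another coordinate only lowers $\Phi$.

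In both parts, (10) is nonnegative. In part 5 it vanishes. In part 4, the arithmetic–geometric mean inequality gives $q2^\eta+(1-q)2^{\eta/2}\ge2^{\eta(1+q)/2}=2$. So there is no descent at the origin.

On the rest of the axis we have $z=0$ and $u\le1$, and
$$\Phi=f(u):=q(1+u)^{1-2\beta}+(1-q)(1+u^2)^{-\beta}.$$
Here $f(0)=1$, and $f(1)\ge1$ because (10) equals $2(f(1)-1)$. With $v=u/(1+u^2)$,
$$(1+u)^{2\beta}f'(u)=q(1-2\beta)-2\beta(1-q)\,v(1+2v)^\beta .$$
The right side decreases on $[0,1]$. So $f$ attains its minimum at an endpoint, and $f\ge1$.

It remains to prove (8) for $z\ge1$. Suppose that $0\le a_n\le N_n$ for $n=1,2,3$, and that $a_1>2q$. Expanding and using $(zu)^2\ge zu-\frac14$, we get
$$(a_1u+a_2u^2+a_3u^3)(Y^2+z^2)-2qY-qu\ \ge\ \tfrac34a_2+(a_1-2q)Y+\frac{a_1z^2+a_2z+a_3-q}Y .$$
Minimizing over $Y$ shows that (8) holds, even with the $a_n$ in place of the $N_n$, provided
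$$\tfrac34a_2+2\sqrt{(a_1-2q)(a_1z^2+a_2z+a_3-q)}\ \ge\ 1+2q+2m.\tag{11}$$

### E. Proof of Part 4

Here $N_1=1+q$, and $2N_2=6N_3=(1+q)(1+2q)\ge1+3q$. Also $m\le(1-q)z$. So it suffices to prove
$$\Big[(1+q)u+(1+3q)\Big(\frac{u^2}2+\frac{u^3}6\Big)\Big](Y^2+z^2)\ge1+2q+qu+2qY+2(1-q)z .$$
Both sides are affine in $q$, so we need only check $q=0$ and $q=\frac12$.

For $q=0$, the bracket is at least $T=u+u^2/2+u^3/8$. We have $T(TY^2-1)=1+u^4/64\ge1$. Hence the quadratic $Tz^2-2z+TY^2-1$ is nonnegative, as required.

For $q=\frac12$, use (11) with $(a_1,a_2,a_3)=(\frac32,\frac54,\frac5{12})$ and $m=z/2$. It reads
$$\sqrt{3z^2+\tfrac52z-\tfrac16}\ge z+\tfrac{17}{16},$$
and squaring verifies it for $z\ge1$. ∎

### F. Proof of Part 5

Now $q=1/k$. The coordinates $X_j$, $j\ne i$, are nonnegative integers, so
$$m\le q\min\{z^2,\ z\sqrt{k-1}\}.\tag{12}$$
We verify (11) in three cases.

*Case $k=2$.* Here $\beta=0.3570\ldots<5/14$, so $N_1>1.4$. Take $(a_1,a_2,a_3)=(1.4,\,1.33,\,0.399)$. Then (11) follows from
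$$2.24z^2+2.128z-0.1616\ge(z+1.0025)^2,$$
which holds for $z\ge1$.

*Case $k=3$.* Here $\beta=0.2812\ldots$, so $N_1>1.18$. Take $(a_1,a_2,a_3)=(1.18,\,0.89,\,0.25)$. For $z\ge1$, the left side of (11) is at least
$$0.667+\sqrt{2.4z^2+1.8z-0.18}\ \ge\ 1.667+z.$$
The right side is at most $\frac53+\frac{2\sqrt2}3z$, which is smaller.

*Case $k\ge4$.* Put $2^\beta=1+\delta$. Equation (4) becomes $q=\delta(1+\delta)/(1-\delta)$, so $q\le\frac14$ gives $\delta\le0.2$. Using $\delta/\ln(1+\delta)\ge\sqrt{1+\delta}$ and $(1+\delta)^{3/2}\ge1+1.5\delta$, we obtain
$$N_1=\frac{q\ln2}{\ln(1+\delta)}\ge0.69\,\frac{1+1.5\delta}{1-\delta}=0.69+\frac{1.725\,q}{1+\delta}\ge0.69+1.4q .$$
Take
$$a_1=0.69+1.4q,\qquad a_2=\tfrac12a_1(a_1+q)=0.23805+1.311q+1.68q^2,\qquad a_3=0.$$
For $q\le\frac14$ we have $a_1(a_1-2q)\ge0.69^2$ and $a_2\ge q+\frac{17}{64}a_1$. The latter gives $a_1z^2+a_2z-q\ge a_1(z+\frac18)^2$ for $z\ge1$. Hence the left side of (11) is at least
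$$1.73+0.98q+1.26q^2+1.38(z-1).$$

The minimum in (12) is at most $1+(1+\sqrt{k-1})(z-1)$. So the right side of (11) is at most
$$1+4q+2\big(q+\sqrt{q(1-q)}\big)(z-1)\le1+4q+1.37(z-1).$$
Finally, $0.73-3.02q+1.26q^2>0$ on $[0,\frac14]$. This proves (11). ∎

## Appendix C: Estimates for the Power Cost

Let $d(r)=r^\eta$ with $\eta>1$, and put $F(x)=\mu\cdot\nabla d(x)=\eta|x|^{\eta-2}\mu\cdot x$. This function is homogeneous of degree $\eta-1$, and
$$\partial_iF(x)=\eta|x|^{\eta-4}\big(q_i|x|^2-(2-\eta)x_i\,\mu\cdot x\big).\tag{13}$$
Taylor's theorem gives, for $|x|\ge2$,
$$\Delta(x)=F(x)+O(|x|^{\eta-2}),\qquad\Delta(x+e_i)-\Delta(x)=\partial_iF(x)+O(|x|^{\eta-3}).\tag{14}$$
By convexity, $\Delta\ge F$.

Recall $R$ from (5). By (1), there are constants $b\in(0,1)$ and $B\ge3\sqrt k$ such that
$$\Delta(x)\ge2c^*\ \text{ if }|x|_1\ge BR,\qquad\quad\Delta(x)<c^*\ \text{ if }|x|\le bR\text{ and }R\text{ is large}.\tag{15}$$
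Then (3) gives $\lambda\le c^*(BR+1)$. Hence, for large $\lambda$ and all $p$,
$$R\ge a\lambda^{1/\eta}.\tag{16}$$

Suppose also that $p\le\lambda^{-1/\eta}$. The constant rule $n=\lceil\lambda^{1/\eta}\rceil$ has $D(n)\ge an$. The inequality $G(n)\ge0$ gives $c^*D(n)\le\lambda+n^\eta$. In this case, therefore,
$$R\le C\lambda^{1/\eta},\qquad\rho^{BR}\ge a.\tag{17}$$

Finally, since $pJ\le c^*$, Lemma 2 gives
$$\ell(\tau)\ge\frac{G(\tau)}{c^*D(\tau)}.\tag{18}$$

## Appendix D: Proof of Theorem 2, Part 3

In this appendix, constants may also depend on $p_0$. By (16) we may take $R$ as large as needed.

*Step 1: Choice of a direction.* Let $q_i=q$. By (9) and (13), the condition $\eta<\eta_\infty$ gives $\partial_iF(w)<0$, whereas $\partial_iF(\mu)>0$. Consider the first zero of $\partial_iF$ on the segment from $w$ to $\mu$. At that point, Euler's identity $x\cdot\nabla F=(\eta-1)F>0$ yields an index $j$ with $\partial_jF>0$.

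Just before this zero, the ratio $\partial_iF/\partial_jF$ is continuous, negative, and tends to zero. It therefore takes an irrational value. After rescaling, we have a point $y$ with positive coordinates such that
$$F(y)=\eta|\mu|,\qquad A:=\partial_jF(y)>0,\qquad A':=-\partial_iF(y)>0,\qquad A/A'\notin\mathbb Q .$$
Note that $F(Ry)=c^*$.

*Step 2: $\mathcal P_\lambda$ is not an up-set.* Fix a small $\delta>0$ such that $y'=y-\delta e_i$ has positive coordinates and $F(y')>F(y)>F(y+\delta e_i)$. Put $x=\lfloor Ry'\rfloor$. By (14), the point $x+\lfloor2\delta R\rfloor e_i$ lies outside $\overline{\mathcal P}_\lambda$, and hence outside $\mathcal P_\lambda$. We show that $x\in\mathcal P_\lambda$.

Since $d$ is convex, $F$ is nondecreasing in the direction $\mu$. So $F>F(y)$ within some distance $\delta'>0$ of the segment $\{y'+s\mu:0\le s\le B\}$. If $\max_{t\le BR}|S_t-t\mu|\le\delta'R/2$, then $\Delta\ge F$ and (15) give $\Delta(x+S_t)\ge c^*$ for every $t$. By Hoeffding's inequality, the complementary event has probability at most $Ce^{-aR}$. By (15), at most $BR$ summands of $V_{c^*}(x)$ are negative. Thus
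$$V_{c^*}(x)\ge\Delta(x)-c^*-c^*BR\cdot Ce^{-aR}>0,$$
because $\Delta(x)-c^*\ge aR^{\eta-1}$.

*Step 3: A path on which OSLA places too early.* Let $M$ be a large constant. Follow the points $\lfloor sy\rfloor$ for $0\le s\le R-M$, making simultaneous jumps one at a time. This gives a lattice path from $0$ to $x^\circ=\lfloor(R-M)y\rfloor$. Each of its points $x$ is within $\sqrt k$ of some $sy$ with $s\le R-M$.

If $|x|\le bR$, then $\Delta(x)<c^*$ by (15). Otherwise, (14) and the concavity of $s^{\eta-1}$ give
$$\Delta(x)=\eta|\mu|s^{\eta-1}+O(R^{\eta-2})\le c^*-(aM-C)R^{\eta-2},$$
with $a$ and $C$ independent of $M$. Fix $M$ so that $aM-C\ge1$. The path then avoids $\overline{\mathcal P}_\lambda$, and $\theta=R^{2-\eta}(\Delta(x^\circ)-c^*)$ lies in a fixed compact subinterval of $(-\infty,-1]$.

For bounded $m$ and $n$, (14) gives
$$R^{2-\eta}\big(\Delta(x^\circ+ne_i+me_j)-c^*\big)=\theta-nA'+mA+o(1).\tag{19}$$
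Fix $\epsilon>0$ so small that $3\epsilon<\min\{A,A'\}$ and
$$3\epsilon+(1-p_0)q(3\epsilon-A')\le-\epsilon.$$
Since $A/A'$ is irrational, the set $\{mA-nA':m,n\ge1\}$ is dense in $\mathbb R$. By compactness, we can choose $(m,n)$ from a fixed finite set so that $\theta-nA'+mA\in(\epsilon,2\epsilon)$.

Extend the path by $n$ steps $e_i$ and then $m$ steps $e_j$, and call its endpoint $x$. By (19), $x$ is the first point of the path in $\overline{\mathcal P}_\lambda$, and
$$\Delta(x)-c^*+\rho q\big(\Delta(x+e_i)-c^*\big)\le-\epsilon R^{\eta-2}.\tag{20}$$
By (2), $x\notin\mathcal P_\lambda$.

*Step 4: The loss.* Modify $\bar\tau$ on this one path, by using the two-step rule of (2) from $x$. The modified rule has $G\ge0$. The path has probability at least $q^{|x|_1}$, and $|x|_1\le CR$. So (20) gives
$$G(\bar\tau)\ge(\rho q)^{|x|_1}\,\epsilon R^{\eta-2}\ge e^{-CR}.\tag{21}$$
By Lemma 2, $J_{\bar\tau}>J$. ∎

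## Appendix E: Proof of Theorem 3

For an $\eta$-convex cost, $d'(r)/r^{\eta-1}$ is nondecreasing. By (1) we have $c^*\le d'(R_0+1)$, and hence
$$\Delta(x)\ge qk^{-1/2}\Big(\frac{|x|}{R_0+1}\Big)^{\eta-1}c^*\qquad\text{for }|x|\ge R_0+1 .$$
So $\Delta(S_t)\ge c^*$ for all $t\ge C(R_0+1)$.

The first sum in $\mathcal M(\bar\tau)$ is zero. The second has at most $C(R_0+1)$ nonzero terms, each at most $c^*$. It vanishes unless the walk traverses a descent at some time $t\ge\bar\tau\ge R_0$.

By (13), $\partial_iF(\mu)=\eta(\eta-1)|\mu|^{\eta-2}q_i>0$ for every $i$. By (14) and homogeneity, there are constants $\delta,t_0>0$ such that $r^\eta$ has no descent at $x$ whenever $|x-t\mu|\le\delta t$ and $t\ge t_0$. By Lemma 4, neither does $d$.

Hoeffding's inequality, summed over $t\ge R_0$, now bounds the probability of traversing such a descent by $Ce^{-aR_0}$. The case $R_0<t_0$ is covered by enlarging $C$. Absorbing the factor $R_0+1$ into the exponential gives
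$$\mathcal M(\bar\tau)\le Cc^*e^{-aR_0}.\tag{22}$$
The theorem follows from Lemma 2, since $D(\bar\tau)\ge1$ and $c^*/p=\lambda+J$. ∎

## Appendix F: Proof of Theorem 4

### A. The OSLA Policy

We have $J\ge d(1)=1$, and $R_0\ge bR$ by (15). Theorem 3 gives $\ell(\bar\tau)\le C(1+\lambda)e^{-aR}$, and the upper bound follows from (16).

For the lower bound, note that $D(\bar\tau)\le BR+1$. Combine (18) with (21), taking $p_0=\frac12$, and then use (17).

### B. Upper Bound for the Distance Threshold

Let $x^\perp$ be the component of $x$ orthogonal to $\mu$, and put
$$h(x)=|x|-\hat\mu\cdot x=\frac{|x^\perp|^2}{|x|+\hat\mu\cdot x}.$$
For $bR\le|x|\le BR$, equations (5) and (14) give
$$\Delta(x)-c^*=\eta|\mu|\big(|x|^{\eta-1}-R^{\eta-1}\big)-\eta|\mu||x|^{\eta-2}h(x)+O(R^{\eta-2}).\tag{23}$$
Define
$$\zeta=1+R^{-1}\max_{t\le BR}|S_t-t\mu|^2 .$$
Doob's $L^4$ inequality gives $\mathbb E\zeta^2\le C$.

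A time $t$ contributes to $\mathcal M(\tau_R)$ in only two cases: either $|S_t|<R$ and $\Delta(S_t)>c^*$, or $|S_t|\ge R$ and $\Delta(S_t)<c^*$. In both cases, (15) gives $bR\le|S_t|\le t\le BR$, and so $h(S_t)\le C\zeta$.

Also, in both cases the left side of (23) and the first term on its right have opposite signs. Each is therefore bounded in absolute value by their difference. This gives
$$|\Delta(S_t)-c^*|\le C\zeta R^{\eta-2},\qquad\big||S_t|-R\big|\le C\zeta .$$

It follows that $|\hat\mu\cdot S_t-R|\le C\zeta$. Since $\hat\mu\cdot S_t$ increases by at least $q$ at every step, at most $C\zeta$ times contribute. Therefore
$$\mathcal M(\tau_R)\le C\rho^{bR}R^{\eta-2}\,\mathbb E\zeta^2\le C\rho^{bR}R^{\eta-2}.$$
On the other hand, $\tau_R\ge R$, so
$$\mathbb E\,d(S_{\tau_R\wedge L})\ge\mathbb P(L\ge bR)\,(bR/\sqrt k)^\eta\ge a\rho^{bR}R^\eta .$$
Lemma 2 now gives $1-J/J_{\tau_R}\le CR^{-2}$. With (16), this proves $\ell(\tau_R)\le C\lambda^{-2/\eta}$ for large $\lambda$.

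### C. Lower Bound for Every Radius

Assume $p\le\lambda^{-1/\eta}$, so that (17) holds. We first show that, uniformly in $r$,
$$\mathcal M(\tau_r)\ge aR^{\eta-2}.\tag{24}$$

Choose a constant $K$ with $\mathbb P(\zeta\le K)\ge\frac12$. By (23) we can then choose a constant $M$ such that, for large $R$, the time $\sigma=\tau_{R+M}\le BR$ satisfies
$$\Delta(S_\sigma)-c^*\ge R^{\eta-2}\quad\text{on }\{\zeta\le K\}.$$

*Case $r\ge R+M+1$.* Here $\sigma<\tau_r$. So time $\sigma$ contributes to the first sum in $\mathcal M(\tau_r)$, and (17) gives (24).

*Case $r<R+M+1$.* Put $\sigma'=\tau_{R+M+1}$, so that $\tau_r\le\sigma'\le BR$. By (23) there is a constant $K'$ such that
$$\Delta(S_{\sigma'})-c^*\le-R^{\eta-2}\quad\text{whenever }|S_{\sigma'}^\perp|^2\ge K'R.$$

We use Anscombe's theorem [14]. If $Z_t$ is a centred random walk with finite positive step variance, and $\nu_R$ are random times with $\nu_R/R$ converging in probability to a positive constant, then $Z_{\nu_R}/\sqrt R$ has a nondegenerate normal limit.

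Take $Z_t=v\cdot S_t$ for a unit vector $v\perp\mu$. Its step variance is $\sum_jq_jv_j^2>0$. By the strong law, $\sigma'/R\to1/|\mu|$ almost surely. Hence $\mathbb P(|S_{\sigma'}^\perp|^2\ge K'R)\ge a$ for large $R$. Time $\sigma'$ contributes to the second sum in $\mathcal M(\tau_r)$, and (17) again gives (24).

By (22), $\mathcal M(\bar\tau)$ is exponentially small in $R$. So Lemma 2 and (24) give $G(\tau_r)\ge\frac12\mathcal M(\tau_r)$ for large $R$. By (15), $c^*D(\tau_r)\le c^*(BR+1)+\mathcal M(\tau_r)$. Substituting in (18), and using (24) and (17), we conclude that
$$\ell(\tau_r)\ge\frac{\mathcal M(\tau_r)}{2c^*(BR+1)+2\mathcal M(\tau_r)}\ge aR^{-2}\ge a\lambda^{-2/\eta}.\qquad∎$$
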